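\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\n}{\nabla}
\newcommand{\e}{\varepsilon}
\newcommand{\ol}{\overline}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Exact convergence rates and limit directions for Nesterov's gradient method in smooth nonconvex minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study L\'aszl\'o's inertial gradient algorithm in the limit case that his analysis excludes, namely Nesterov's method with momentum $n/(n+\alpha)$. The objective $g$ may be nonconvex and is real analytic or, more generally, subanalytic of class $C^4$. Let $\alpha>5$, let the iterates converge to $\ol x$, and let the step size satisfy $s\|\n^2g(\ol x)\|<4/3$. We prove that either the convergence is linear or $n^k(x_n-\ol x)$ has a nonzero limit, where $k$ is $\alpha-1$ or one of finitely many rational numbers. So the analogue of Thom's gradient conjecture holds whenever the convergence is sublinear. The statement is false for $\alpha=5$, and false for $s\|\n^2g(\ol x)\|=4/3$. For small step sizes, boundedness of the iterates can replace convergence. At a strict local minimizer, L\'aszl\'o's sublinear rates hold with both exponents doubled.

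\section{Introduction}

Consider the problem
\[
(P)\quad \inf_{x\in\R^m}g(x),
\]
where $g:\R^m\to\R$ is subanalytic and of class $C^4$, and no convexity is assumed. The basic examples are real analytic functions and $C^4$ semialgebraic functions. Given $x_0=y_0\in\R^m$ and $\alpha,s>0$, we study the scheme
\begin{equation}\label{alg}
x_{n+1}=y_n-s\n g(y_n),\qquad y_n=x_n+\frac{\beta n}{n+\alpha}(x_n-x_{n-1})
\end{equation}
with $\beta=1$. This is Nesterov's method \cite{N} with a momentum rule of the type used in \cite{CD}.

L\'aszl\'o \cite{L1,L2} analysed \eqref{alg} for $\beta\in(0,1)$ and $s<2(1-\beta)/L_g$, where $L_g$ is a Lipschitz constant of $\n g$. He proved that bounded iterates converge to a critical point $\ol x$ under a Kurdyka--{\L}ojasiewicz assumption. For a {\L}ojasiewicz exponent $\theta\in(\frac12,1)$ he obtained
\begin{equation}\label{old}
g(x_n)-g(\ol x)\le Cn^{-\frac1{2\theta-1}},\qquad \|x_n-\ol x\|\le Cn^{-\frac{1-\theta}{2\theta-1}}.
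\end{equation}
See \cite{JLL} for constant momentum. These arguments need friction that does not vanish. For $\beta=1$, however, the continuous model \cite{SBC} is
\[
\ddot x+\frac\alpha t\dot x+\n g(x)=0 .
\]
Equations of this kind were studied in \cite{CEG}, including nonconvex potentials in one variable. For convex $g$ the iterates converge if $\alpha\ge3$ \cite{CD,JR,BFN}. For convex $g$ satisfying growth and flatness conditions modelled on $\|x\|^\ell$, the optimal order $n^{-2\ell/(\ell-2)}$ of the values was found in \cite{ADR,AADR}.

More precise information is available for gradient flows. Kurdyka, Mostowski and Parusi\'nski \cite{KMP} proved Thom's conjecture that a convergent analytic gradient trajectory has a limit direction, and non-oscillation has recently been established as well \cite{DJK}. The work closest to ours is that of Choi and Hung \cite{CH}. For the gradient flow and for the heavy ball equation with constant friction, they show that a solution which converges more slowly than exponentially has an exact power rate and a limit direction. Constant friction makes $\ddot x$ negligible in their proof. With friction $\alpha/t$ the acceleration is as large as the other terms, and weakly damped oscillations can occur on many scales. Directional results for gradient descent near generic minimizers are given in \cite{BBMS}.

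We obtain such a classification for the iterates of \eqref{alg} with $\beta=1$ and $\alpha>5$. Unless the convergence is linear, Theorem \ref{main} gives
\[
x_n=\ol x+\frac{w+o(1)}{n^k},\quad w\ne0,\qquad
\limsup_{n\to\infty}n^{2k+2}\big(g(x_n)-g(\ol x)\big)=\frac{k^2(\alpha-1-k)}{2s(k+1)}\|w\|^2 .
\]
The point $\ol x$ may be degenerate, non-isolated, or a saddle. Our class of objectives is smaller than that of \cite{L1}. In return we reach $\beta=1$, and we obtain the leading term of the error in place of an upper bound.

In Section 2 we prove a decrease property, construct a multiplier that controls the fast oscillations, and deduce convergence. In Section 3 we prove the classification and show that its two numerical thresholds cannot be improved. The rescaling used there is the classical Emden--Fowler substitution, the Lyapunov function is a corrected form of those in \cite{SBC,ADR}, and the plan of first finding an exponent and then running a second {\L}ojasiewicz argument follows \cite{KMP,CH}. Lipschitz vector fields adapted to subanalytic sets, and their study by valuations, come from the theory of Lipschitz stratifications \cite{P,HY}. We build ours from the selection theorem of Fefferman and Shvartsman \cite{FS}, using Helly's theorem as is customary in Whitney extension problems \cite{F}. Lemma \ref{sharp} removes the dimensional factor from the Lipschitz constant, which makes the threshold $5$ independent of $m$.

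\section{The convergence of the iterates}

From now on $\beta=1$ and $\alpha>5$. We write $\Delta a_n=a_{n+1}-a_n$ and denote the closed unit ball by $\B$. The constants $c,C>0$ may change from line to line, and estimates for sequences are meant for large $n$. By $a_n\le n^{o(1)}$ we mean that, for each $\epsilon>0$, eventually $a_n\le n^\epsilon$. We assume one of the following conditions.
\begin{itemize}
\item[(A)] $(x_n)$ converges to a point $\ol x$ with $s\|\n^2g(\ol x)\|<4/3$.
\item[(B)] $\|x_n\|\le R$ for all $n$, and $s\le s_0$, where $s_0=s_0(g,R)>0$ is specified below.
\end{itemize}
The inequality in (A) holds, in particular, if $s<4/(3L_g)$.

Replacing $g$ by $sr^{-2}g(a+r\,\cdot)$ and $x_n$ by $(x_n-a)/r$ makes the step size $1$. For any $\e>0$ we can arrange in this way that
\begin{equation}\label{norm}
s=1,\qquad x_n,y_n\in\B,\qquad \|\n^2g\|\le L<\tfrac43,\quad \|\n^3g\|,\|\n^4g\|\le\e\ \text{ on }\B,
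\end{equation}
with $L$ independent of $\e$. Under (A), take $a=\ol x$ and $r$ small. Under (B), take $a=0$, $r=3R$, $L=1$ and $s$ small. The next lemma fixes $\e$, and hence $s_0$. After multiplying $g$ by a semialgebraic $C^4$ cutoff equal to $1$ near $\B$, we may also assume that $g$ is globally subanalytic and constant outside a compact set.

Put $u_n=y_n-x_n$, $G_n=\n g(y_n)$ and $f_n=\frac{\alpha}{n+1+\alpha}(u_n-G_n)$. Then \eqref{alg} reads
\begin{equation}\label{rec}
\Delta u_n=-G_n-f_n,\qquad \Delta y_n=u_{n+1}-G_n=u_n-2G_n-f_n .
\end{equation}

\begin{lemma}\label{energy}
If $\e$ is small enough in terms of $L$, there are sequences $(E_n)$, $(H_n)$ and a constant $C_0$ such that $(E_n)$ is bounded and
\begin{gather}
-\Delta E_n=\Big(\frac\alpha n-\frac{C_0}{n^2}\Big)\|u_n\|^2+H_n,\qquad H_n\ge c\big(\|G_n\|^2+\|u_n\|^4\big),\label{E1}\\
E_n=g(y_n)+\tfrac12\|u_n\|^2+O\big(\|u_n\|\sqrt{H_n}+H_n\big).\label{E2}
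\end{gather}
\end{lemma}

\begin{proof}
Let $A_n=\n^2g(y_n)$ and $b_n=\|G_{n-1}\|+\|G_n\|+\|u_n\|^2$. Write $a_n\preceq a_n'$ if
\[
a_n\le a_n'+\Delta Q_n+C\e(b_n^2+b_{n+1}^2)+O(\|u_n\|^2/n^2)
\]
for some $Q_n=O(\|u_n\|b_n+b_n^2)$ and some $C$ depending only on $L$. Write $\simeq$ if this holds in both directions. By Young's inequality,
\[
\|f_n\|(b_n+b_{n+1}+\|f_n\|)\simeq0,\qquad \<f_n,u_n\>\simeq\tfrac\alpha n\|u_n\|^2 .
\]
Also $\<G_n,\Delta G_n\>\simeq-\frac12\|\Delta G_n\|^2$. Since $\|u_n\|,\|G_n\|\le2$, both $\|\Delta y_n\|^2$ and $\|\Delta y_{n-1}\|^2$ are at most $Cb_n$. Hence
\begin{equation}\label{tay}
\Delta G_n=A_n\Delta y_n+O(\e b_n),\qquad \Delta G_{n-1}=A_n\Delta y_{n-1}+O(\e b_n).
\end{equation}
In particular $A_nu_n=A_n(\Delta y_{n-1}+G_{n-1})=O(b_n)$.

The corrected trapezoidal rule gives
\[
\Delta g(y_n)=\tfrac12\<G_n+G_{n+1},\Delta y_n\>-\tfrac1{12}\<(\Delta A_n)\Delta y_n,\Delta y_n\>+O(\e b_n^2).
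\]
We treat the two main terms by \eqref{rec} and \eqref{tay}:
\begin{align*}
\tfrac12\<G_n+G_{n+1},\Delta y_n\>+\tfrac12\Delta\|u_n\|^2
&\simeq\tfrac12\Delta\<G_n,u_n\>-\tfrac12\<G_n,G_n+G_{n+1}\>-\tfrac\alpha n\|u_n\|^2\\
&\simeq-\|G_n\|^2+\tfrac14\|\Delta G_n\|^2-\tfrac\alpha n\|u_n\|^2,\\
\<(\Delta A_n)\Delta y_n,\Delta y_n\>&\simeq\<(\Delta A_n)u_{n+1},u_{n+1}\>\\
&=\Delta\<A_nu_n,u_n\>+\<A_n(2\Delta y_n+3G_n+f_n),G_n+f_n\>\\
&\simeq-\|\Delta G_n\|^2+3\<A_nG_n,G_n\>.
\end{align*}
Therefore
\begin{equation}\label{pre}
\Delta\big(g(y_n)+\tfrac12\|u_n\|^2\big)+\tfrac\alpha n\|u_n\|^2\simeq-\|G_n\|^2+\tfrac13\|\Delta G_n\|^2-\tfrac14\<A_nG_n,G_n\>.
\end{equation}

Subtract the two relations \eqref{tay}, use $\Delta y_n-\Delta y_{n-1}=-G_n-\Delta G_{n-1}-f_n$, and take the scalar product with $G_n$. After discarding the increments of $\<G_n,\Delta G_{n-1}\>$ and $\frac12\<A_nG_{n-1},G_{n-1}\>$, we obtain
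\[
\|\Delta G_n\|^2\simeq\<A_nG_n,G_n\>+\tfrac12\<A_n\Delta G_{n-1},\Delta G_{n-1}\>\preceq\<A_nG_n,G_n\>+\tfrac L2\|\Delta G_n\|^2 .
\]
So the right side of \eqref{pre} is
\[
\preceq-\|G_n\|^2+\Big(\frac2{3(2-L)}-\frac14\Big)\<A_nG_n,G_n\>\le-\frac{(4-3L)(6+L)}{12(2-L)}\|G_n\|^2 .
\]

Finally,
\[
\Delta\big(\|u_n\|^2\<u_n,y_n\>\big)=\|u_n\|^4+O\big(b_n(\|G_n\|+\|f_n\|)\big).
\]
Together with $\|G_{n-1}\|^2\simeq\|G_n\|^2$ and Young's inequality, this gives $b_n^2\preceq C\|G_n\|^2$. Hence the left side of \eqref{pre} is $\preceq-cb_n^2$, with $c$ depending only on $L$. With the corresponding $Q_n$ and $C$, set
\[
E_n=g(y_n)+\tfrac12\|u_n\|^2-Q_n-C\e b_n^2 .
\]
If $4C\e\le c$ and $C_0$ is large, the sequence $H_n$ defined by the equality in \eqref{E1} is at least $cb_n^2/2$. All the assertions follow.
\end{proof}

Thus $E_n$ decreases to a limit, which we make $0$ by adding a constant to $g$. Then $u_n$, $G_n$ and $g(y_n)$ tend to $0$, and
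\begin{equation}\label{E3}
H_n\le E_n,\qquad -\|u_n\|^2-CH_n\le g(y_n)\le CE_n,\qquad \frac1T\sum_{T\le n<2T}\|u_n\|^2\le CE_T .
\end{equation}
The {\L}ojasiewicz inequality \cite{BDL} states that near a critical point $x^*$ one has $|g-g(x^*)|^\theta\le C\|\n g\|$ for some $\theta<1$. By compactness it yields $|g(y_n)|\le C\|G_n\|$. So $E_n^2\le CH_n\le-C\Delta E_n$, whence $E_n=O(1/n)$ and
\[
p:=\sup\{q:\ E_n=O(n^{-q})\}\in[1,+\infty].
\]

To go further we need some tame geometry. \emph{Definable} will mean definable in $\R_{\rm an}^{\R}$, the o-minimal structure generated by the globally subanalytic sets and the real power functions \cite{M}. We use its standard properties: closure under first order definitions, definable choice, and $C^1$ cell decomposition \cite{DM}. We also use piecewise uniform asymptotics \cite{M,DM}:
\begin{itemize}
\item[(O)] If $h(\pi,T)$ is definable, there is a finite set of exponents such that, for each parameter $\pi$, either $h(\pi,T)=0$ for large $T$, or $h(\pi,T)\sim cT^b$ as $T\to\infty$, with $c\ne0$ and $b$ in that set. The exponents are rational if $h$ is globally subanalytic.
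\end{itemize}
Let $\partial=T\frac{d}{dT}$. In the second case of (O), l'H\^opital's rule gives $\partial h/h\to b$. It follows that $\partial h\to0$ if $h$ is bounded.

The following is the finiteness principle of \cite[Theorem 1.1]{FS}, specialized to $\R^m$.

\begin{lemma}[Fefferman--Shvartsman]\label{FS}
There is $\Gamma=\Gamma(m)\ge1$ with the following property. Let $F$ assign to each point of a metric space a nonempty compact convex subset of $\R^m$. If the restriction of $F$ to every set of at most $2^m$ points has a $\lambda$-Lipschitz selection, then $F$ has a $\Gamma\lambda$-Lipschitz selection.
\end{lemma}

We cannot afford the factor $\Gamma$. It disappears when the selections on finite sets have the special form below.

\begin{lemma}\label{sharp}
Let $J$ be a compact interval and let $z:J\to\R^m$ be $1$-Lipschitz. Let $0<\nu\le\eta$ and $0<\rho\le1$. For $a\in J$ let $F(a)$ and $\Sigma(a)=-\Sigma(a)$ be compact convex sets with
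\[
\rho\B\subseteq\Sigma(a)\subseteq\B,\qquad F(a)-F(a)\subseteq\eta\Sigma(a).
\]
Suppose that on every set of at most $N=(m+1)(2^m+2)$ points one can choose $Y_a\in F(a)$ with
\begin{equation}\label{adm}
\big\|Y_b-Y_a-\nu\log|a-b|\,(z(b)-z(a))\big\|\le\eta(|a-b|+\rho)\qquad(a\ne b).
\end{equation}
Then there is a map $V$ on $J$ with $V(a)\in F(a)+C\eta\Sigma(a)$ and Lipschitz constant at most $\nu\log(1/\rho)+C\eta$. Here $C$ depends only on $m$.
\end{lemma}

\begin{proof}
\textbf{Step 1. A discontinuous selection.} Give $J$ the metric $d(a,b)=|a-b|+\rho$ for $a\ne b$. Let $\mathcal K(a)$ be the set of values at $a$ of the selections of $\Sigma$ that are $1$-Lipschitz for $d$. This set is compact, convex and symmetric, and
\[
\rho\B\subseteq\mathcal K(a)\subseteq\Sigma(a),\qquad \mathcal K(a)\subseteq2\mathcal K(b)+|a-b|\B .
\]
Call a family as in \eqref{adm} admissible. For a set containing $a$ and having at most $2^m+2$ points, the values $Y_a$ of the admissible families on it form a compact convex set. Any $m+1$ of these convex sets meet. By Helly's theorem, some $Y(a)\in F(a)$ lies in all of them.

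For $a\ne b$ put $\xi=Y(b)-Y(a)-\nu\log|a-b|\,(z(b)-z(a))$. Given $2^m$ points, add $a$ and $b$ to them, and choose admissible families with $Y'_b=Y(b)$ and $Y''_a=Y(a)$. Then $(Y'-Y'')/\eta$ is a $2$-Lipschitz selection of $\Sigma$ on these points, and its value at $a$ lies in $\xi/\eta+d(a,b)\B$. Apply Lemma \ref{FS} to $\Sigma$, with $\Sigma(a)$ intersected with this ball. We obtain
\begin{equation}\label{s1}
\xi\in C\eta\big(\mathcal K(a)+|a-b|\B\big).
\end{equation}

\textbf{Step 2. The scales.} By John's theorem there is a positive definite matrix $S(a)$ with $\mathcal K(a)\subseteq S(a)\B\subseteq\sqrt m\,\mathcal K(a)$. Its eigenvalues $\sigma_1(a)\ge\dots\ge\sigma_m(a)$ lie in $[\rho,\sqrt m]$. Let $S_i(a)$ be obtained from $S(a)$ by raising the eigenvalues smaller than $\sigma_i(a)$ to $\sigma_i(a)$, and put $\Lambda_i=\nu\log S_i$.

Comparing support functions gives
\[
\|S(a)x\|\le C(\|S(b)x\|+|a-b|\|x\|),
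\]
and the min-max principle then gives $\sigma_i(a)\le C(\sigma_i(b)+|a-b|)$. So there is $c_0=c_0(m)\in(0,1)$ such that, if $|a-b|\le c_0\sigma_i(a)$, then $\sigma_i(a)\asymp\sigma_i(b)$ and $\|S_i(a)x\|\asymp\|S_i(b)x\|$. For such $a,b$ we have
\begin{gather}
S_i(b)\B\subseteq CS_i(a)\B,\qquad S_i(a)\B\subseteq CS_i(b)\B,\qquad \|\Lambda_i(a)-\Lambda_i(b)\|\le C\eta,\label{s2}\\
Y(b)-Y(a)-\Lambda_i(a)(z(b)-z(a))\in C\eta S_i(a)\B .\label{s3}
\end{gather}
The last estimate in \eqref{s2} uses the operator monotonicity of the logarithm. Relation \eqref{s3} follows from \eqref{s1} and the bound $(\log t)/t\le1$, applied to the eigenvalues of $S_i(a)/|a-b|$.

\textbf{Step 3. Interpolation.} For $i=1,\dots,m$ we construct a Lipschitz map $V_i$ with
\begin{equation}\label{s4}
V_i-Y\in C\eta S_i\B\ \text{ on }J,\qquad \|V_i'-\Lambda_iz'\|\le C\eta\ \text{ almost everywhere}.
\end{equation}
Since $S_m=S$, the map $V=V_m$ will prove the lemma.

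Let $\Pi_a$ be the orthogonal projection onto the span of the first $i-1$ vectors of an ordered eigenbasis of $S(a)$, and let $\Pi_a^\perp=I-\Pi_a$. Put
\[
\xi_a=V_{i-1}(a)-Y(a),\qquad U_a=Y(a)+\Pi_a\xi_a .
\]
For $i=1$ we have $\Pi_a=0$, and the terms involving $V_0$ are absent. By induction, $\Pi_a\xi_a\in C\eta S(a)\B$ and $\|\Pi_a^\perp\xi_a\|\le C\eta\sigma_{i-1}(a)$.

Starting from the left end of $J$, place nodes so that $b=a+c_0\sigma_i(a)$ follows $a$. For consecutive nodes,
\[
U_b-U_a=\Pi_a^\perp(Y(b)-Y(a))+\Pi_a(V_{i-1}(b)-V_{i-1}(a))+\Pi_a^\perp\Pi_b\xi_b-\Pi_a\Pi_b^\perp\xi_b .
\]
We have $\Pi_a\Lambda_{i-1}(a)=\Pi_a\Lambda_i(a)$. Hence, by \eqref{s3} and by \eqref{s2}, \eqref{s4} for $i-1$, the first two terms add up to
\[
\Lambda_i(a)(z(b)-z(a))+O(\eta\sigma_i(a)).
\]
The third term is $O(\eta\sigma_i(a))$, because $\Pi_b\xi_b\in C\eta S_i(a)\B$. So is the fourth. Indeed, $\sigma_{i-1}(a)\Pi_a\B\subseteq CS_i(b)\B$ gives
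\[
\|\Pi_a\Pi_b^\perp\|=\|\Pi_b^\perp\Pi_a\|\le C\sigma_i(a)/\sigma_{i-1}(a),
\]
while $\sigma_{i-1}(b)\asymp\sigma_{i-1}(a)$. Thus $r=U_b-U_a-\Lambda_i(a)(z(b)-z(a))$ has norm at most $C\eta(b-a)$. On $[a,b]$ define
\[
V_i(t)=U_a+\Lambda_i(a)(z(t)-z(a))+\frac{t-a}{b-a}\,r .
\]
After the last node use the same formula without the final term. Then \eqref{s4} follows from \eqref{s2} and \eqref{s3}.
\end{proof}

We can now construct the multiplier. It compensates the time dependence of a potential $P(z,t)$. The symbol $\n$ always refers to $z$.

\begin{lemma}\label{mult}
Let $P:\R^m\times(0,\infty)\to\R$ be definable and $C^1$, with $\|\n P(z,t)\|\le Ct^\Lambda(1+\|z\|^2)$ for $t\ge1$, where $\Lambda\ge0$. Let $\eta>0$, and let $(z_n)$ satisfy $\|z_n\|\le n^{o(1)}$ and $P(z_n,n)\le n^{o(1)}$. Then there are $\delta>0$ and vectors $V_n$ such that
\begin{gather*}
\|V_n\|\le n^{-\delta},\qquad \|\Delta V_n\|\le(\Lambda+\eta)\|\Delta z_n\|+n^{-1-\delta},\\
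n\,\partial_tP+\<V_n,\n P\>\le n^{-\delta}+\eta\,(-P-n^\delta)_+\qquad\text{at }(z_n,n).
\end{gather*}
\end{lemma}

\begin{proof}
We may assume $\eta\le1/5$, and it suffices to obtain $C\eta$ in place of $\eta$, with $C=C(m)$. By (O), choose $D\ge\Lambda+3$ with $|P|\le T^D$ on $T\B\times[T,4T]$ for large $T$. For $T^{-D}\le r\le T^D$ let $\lambda_T(r)$ be $\log r/\log T$ rounded down to a multiple of $\eta$. Put $\lambda_T(r)=0$ otherwise. This function is definable in $(r,T)$.

For $M\ge1$, let $F(z,t)$ be the set of vectors $Y$ with $\|Y\|\le1/M$ and
\[
\begin{cases}
|t\partial_tP+\<Y,\n P\>|\le 1/M&\text{if }|P(z,t)|\le M,\\
|t\partial_tP+\<Y,\n P\>-\lambda_T(|P|)P|\le2\eta|P|&\text{if }|P(z,t)|>M.
\end{cases}
\]
Consider the following definable statement about $(M,T)$. For any $N$ points $(z_j,t_j)$ of $M\B\times[T,4T]$, with $N$ as in Lemma \ref{sharp}, there are $Y_j\in F(z_j,t_j)$ such that
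\begin{equation}\label{fin}
\|Y_i-Y_j-\lambda_T(r_{ij})(z_i-z_j)\|\le2\eta r_{ij}+\eta\frac{|t_i-t_j|}{MT}+T^{1-D},
\end{equation}
where $r_{ij}=\|z_i-z_j\|$.

For fixed $M$ this statement holds for large $T$. Otherwise it fails for all large $T$, and we can choose counterexamples $(z_j(T),t_j(T))$ definably. Put
\[
P_j=P(z_j,t_j),\qquad q_j=\partial t_j/t_j,\qquad Y_j=\partial z_j/q_j .
\]
By (O), $q_j\to1$ and $Y_j\to0$. Applying (O) to $t_i/t_j-1$ gives $q_i-q_j=O(|t_i-t_j|/T)$. Moreover,
\begin{equation}\label{der}
t_j\partial_tP+\<Y_j,\n P\>=\frac{\partial P_j}{q_j},\qquad
Y_i-Y_j=\frac{\partial(z_i-z_j)}{q_i}+\Big(\frac{q_j}{q_i}-1\Big)Y_j .
\end{equation}
If $P_j$ is bounded, then $\partial P_j\to0$. If $P_j\sim cT^b$, then $\partial P_j/P_j\to b$ and $\log|P_j|/\log T\to b$. So $Y_j\in F(z_j,t_j)$ for large $T$. Likewise, if $r_{ij}\sim cT^b$, then $T^{-b}(z_i-z_j)$ is bounded, so that
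\[
\partial(z_i-z_j)=b(z_i-z_j)+o(r_{ij}).
\]
Hence \eqref{fin} holds for large $T$, as it clearly does if $r_{ij}$ vanishes. This contradicts the choice of the points.

The threshold for $T$ is a definable function of $M$, so it grows at most like a power. Therefore the statement holds with $M=T^\delta$, for some $\delta\in(0,\eta]$ and all large $T$.

Parametrize the polygon through the points $(z_n,n)$, $T\le n\le4T$, by arc length for the norm $\|z\|+|t|/(MT)$. At each of its points put
\[
\Sigma=\eta^{-1}\{W:\ \|W\|\le1/M,\ |\<W,\n P\>|\le w\},
\]
where $w$ is the right side, $1/M$ or $2\eta|P|$, in the definition of $F$. Let $\nu=1/\log T$ and $\rho=T^{-\Lambda-4\delta}$. For large $T$ we have $\rho\B\subseteq\Sigma\subseteq\B$ and $F-F\subseteq2\eta\Sigma$. Since $r\log(|a-b|/r)\le|a-b|$, inequality \eqref{fin} implies \eqref{adm} with $5\eta$ in place of $\eta$.

Lemma \ref{sharp} now provides vectors $V_n^T$, for $T\le n\le4T$, with
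\[
\|V^T_n\|\le C/M,\qquad \|\Delta V^T_n\|\le(\Lambda+C\eta)\Big(\|\Delta z_n\|+\frac1{MT}\Big).
\]
Moreover, $n\partial_tP+\<V_n^T,\n P\>$ is at most $C/M$ if $|P|\le M$, and at most $C\eta|P|$ if $P<-M$. The case $P(z_n,n)>M$ does not occur. Put $V_n=\sum\chi_T(n)V_n^T$, where $T$ runs over the powers of $2$ and $(\chi_T)$ is a partition of unity with $\chi_T=0$ outside $(T,4T)$ and $|\Delta\chi_T|\le C/T$. The assertions hold with $\delta/2$ in place of $\delta$.
\end{proof}

A first application of the multiplier gives convergence.

\begin{theorem}\label{conv}
Let $\alpha>5$ and assume (A) or (B). Then $p>2$ and $\sum_n\|x_{n+1}-x_n\|<+\infty$. The sequences $(x_n)$ and $(y_n)$ converge to a critical point $\ol x$ of $g$, and
\begin{equation}\label{tail}
\|x_n-\ol x\|+\|y_n-\ol x\|=O(n^{1-q/2})\qquad\text{for every }q\in(2,p).
\end{equation}
\end{theorem}

\begin{proof}
Suppose $p\le2$. By \eqref{E3}, Lemma \ref{mult} applies to $P=t^pg(z)$ and $z_n=y_n$, with $\Lambda=2$ and $\eta=1/4$. Together with \eqref{E2} and \eqref{E3}, it gives
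\[
pE_n\le-\<V_n,G_n\>+\tfrac32\|u_n\|^2+CH_n+n^{-p-\delta}.
\]
By \eqref{rec} and Young's inequality,
\begin{align*}
-\<V_n,G_n\>&=\Delta\<V_n,u_n\>-\<\Delta V_n,u_{n+1}\>+\<V_n,f_n\>\\
&\le\Delta\<V_n,u_n\>+\tfrac52\|u_n\|^2+C(H_n+n^{-2-2\delta}).
\end{align*}
Since $-n\Delta E_n\ge5\|u_n\|^2+nH_n$, we obtain
\[
pE_n\le\Delta\<V_n,u_n\>-\tfrac45n\Delta E_n+Cn^{-p-\delta}.
\]
Choose $q$ with $p<q<\min(p+\delta,\frac54p)$, multiply by $n^{q-1}$, and sum by parts over $n<j$. This yields
\[
j^qE_j\le C\Big(1+j^{q-1-\delta}\|u_j\|+\sum_{n\le j}n^{q-2-\delta}\|u_n\|\Big).
\]
By \eqref{E3}, the mean of $\|u_n\|$ over $[T,2T)$ is at most $T^{-p/2+o(1)}$. Also $q-1-\delta-p/2\le q-p-\delta<0$. So the sum converges, and the right side is uniformly bounded for some $j$ in each dyadic interval. Since $E_n$ decreases, $E_n=O(n^{-q})$, which contradicts the definition of $p$.

Thus $p>2$. We have $\|x_n-x_{n-1}\|=(1+\alpha/n)\|u_n\|$, and \eqref{E3} gives $\sum_{T\le n<2T}\|u_n\|\le CT\sqrt{E_T}$. Summing over dyadic intervals proves the finite length and \eqref{tail}. The limit is critical because $G_n\to0$.
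\end{proof}

\section{Exact convergence rates and limit directions}

The usual {\L}ojasiewicz inequality provides a good direction at each point. Along an oscillating sequence we need these directions to form a Lipschitz field.

\begin{lemma}\label{KL}
Let $\Phi:\R^m\times(0,\infty)\to\R$ be definable and $C^1$, and let $R>0$. There is $K\ge3$ such that, whenever
\begin{equation}\label{region}
0<\omega\le1/K,\qquad T^{-1/K}\le\rho\le\omega^K,
\end{equation}
there is a map $W:R\B\times[T,2T]\to\omega\B$ satisfying
\begin{gather*}
\|W(z,t)-W(z',t')\|\le\omega^{-1}\big(\|z-z'\|+\rho|t-t'|/T\big),\\
\<W,\n\Phi\>\ge\rho/2-\omega^{-1}\dist(\Phi,[\rho,64\rho]).
\end{gather*}
\end{lemma}

\begin{proof}
Say that a statement holds \emph{ultimately} if it holds for all small $\omega$, all $\rho$ small enough in terms of $\omega$, and all $T$ large enough in terms of both. For a definable statement, either it or its negation holds ultimately. Applying (O) to the thresholds shows that it then holds on a region of the form \eqref{region}.

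Let $h(\omega,\rho,T)$ be definable. It is ultimately $C^1$. Put $\partial'=\rho\frac{d}{d\rho}$. Limits below are taken for fixed small $\omega$, first as $T\to\infty$ and then as $\rho\to0$.

If $h$ is bounded, then $\partial'h\to0$. Otherwise, by (O) for the fixed $\omega$, we would have $\pm\partial'h\ge c$ on a region $T^{-1/K'}\le\rho\le1/K'$, and integration in $\rho$ would contradict boundedness. In general, two applications of (O) show that either $h$ ultimately vanishes or $h=\rho^aT^bh_0$, where $h_0$ has a finite nonzero limit and $a,b$ lie in a finite set. Hence, ultimately,
\begin{equation}\label{logder}
|\partial h|+|\partial'h|\le C|h|,\qquad\text{with $C$ independent of }\omega .
\end{equation}

By Lemma \ref{FS}, it suffices to show that ultimately $W$ can be found on any $2^m$ points, with Lipschitz constant $1/(\Gamma\omega)$. Suppose not, and choose counterexamples $(z_j,t_j)$ as definable functions of $(\omega,\rho,T)$. Define $q_j$ and $Y_j$ as in the proof of Lemma \ref{mult}, and put
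\[
q_j'=\partial't_j/t_j,\qquad W_j=\partial'z_j-q_j'Y_j .
\]
Then $q_j'\to0$ and $W_j\to0$, while $Y_j\to0$ already as $T\to\infty$.

Apply \eqref{logder} to the coordinates of $z_i-z_j$ and to $t_i/t_j-1$. With \eqref{der}, this gives
\[
\|W_i-W_j\|\le C\big(\|z_i-z_j\|+\|Y_j\||t_i-t_j|/T\big)\le C\big(\|z_i-z_j\|+\rho|t_i-t_j|/T\big).
\]
Next write $\Phi_j=\Phi(z_j,t_j)=\rho\theta_j+h_j$, where $\rho\theta_j$ is the point of $[\rho,64\rho]$ nearest to $\Phi_j$. The chain rule, \eqref{der} and \eqref{logder} give
\[
\<W_j,\n\Phi\>=\partial'\Phi_j-\frac{q_j'}{q_j}\,\partial\Phi_j\ge\rho(\theta_j+o(1))-C|h_j| .
\]
For small $\omega$ the vectors $W_j$ therefore meet all the requirements, a contradiction.
\end{proof}

We come to the main result, stated for the original $g$ and $s$.

\begin{theorem}\label{main}
Let $g$ be subanalytic and of class $C^4$, let $\beta=1$ and $\alpha>5$, and assume (A) or (B). Then $(x_n)$ converges to a critical point $\ol x$, and exactly one of the following holds.
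\begin{itemize}
\item[(i)] $\|x_n-\ol x\|=O(\varrho^n)$ for some $\varrho\in(0,1)$.
\item[(ii)] There are $k>0$ and a nonzero vector $w\in\ker\n^2g(\ol x)$ such that
\[
\lim_{n\to\infty}n^k(x_n-\ol x)=w,\qquad \sum_n\big\|\Delta\big(n^k(x_n-\ol x)\big)\big\|<+\infty,
\]
and
\begin{equation}\label{val}
\limsup_{n\to\infty}n^{2k+2}\big(g(x_n)-g(\ol x)\big)=\frac{k^2(\alpha-1-k)}{2s(k+1)}\|w\|^2 .
\end{equation}
The upper limit is a limit along a set of indices of density one. Either $k=\alpha-1$, or $k$ lies in a finite set of rational numbers in $(0,2]$ that depends only on $g$ and $\ol x$.
\end{itemize}
In case (ii) the secants $(x_n-\ol x)/\|x_n-\ol x\|$ converge and have finite length.
\end{theorem}

\begin{proof}
The statement is invariant under the normalizations of Section 2, so we keep them. Using Theorem \ref{conv}, translate $\ol x$ to $0$. Then $g(0)=0$ and $\n g(0)=0$. Let $A=\n^2g(0)$, let $\Pi$ be the orthogonal projection onto $\ker A$, and write $x^\perp=x-\Pi x$.

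\medskip\noindent\textbf{Case I: $2<p\le6$.} Put
\[
k=\frac p2-1\in(0,2],\qquad \ell=\frac pk>2,\qquad \gamma=\alpha-1-2k,\qquad \kappa=k(\alpha-1-k)>0,
\]
and
\[
P(z,t)=t^pg(t^{-k}z),\qquad \Phi(z,t)=P(z,t)-\tfrac\kappa2\|z\|^2 .
\]
The rescaled variables are
\[
z_n=n^ky_n,\qquad \zeta_n=n^{k+1}u_n+kz_n,\qquad e_n=n^pE_n,\qquad h_n=n^{p+1}H_n .
\]
By \eqref{tail} and \eqref{E3}, the quantities $\|z_n\|$, $e_n$ and $P(z_n,n)$ are at most $n^{o(1)}$. For a small $\delta\in(0,\frac14]$, chosen in Step 1, let
\[
d_n=\big(\|\zeta_n\|^2+h_n+n^{-\delta}\big)^{1/2}.
\]
Below, $P$, $\Phi$ and their gradients are evaluated at $(z_n,n)$. We have $\n P=n^{k+2}G_n$ and $n^{k+1}\|G_n\|\le C\sqrt{h_n/n}$. Hence \eqref{rec} gives
\begin{equation}\label{ode}
n\Delta z_n=\zeta_n+O(\epsilon_n),\qquad n\Delta\zeta_n=-\gamma\zeta_n-\n\Phi+O(\epsilon_n),\qquad \Delta\zeta_n=O(\epsilon_n),
\end{equation}
where
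\[
\epsilon_n=n^{-1/2}\big(\|z_n\|+\|\zeta_n\|+\sqrt{h_n}\big)\le n^{-1/3}d_n .
\]
Note that $(\|z_n\|+d_n)\epsilon_n=o(d_n^2)$. Similarly, \eqref{E1} and \eqref{E2} give
\begin{align}
n\Delta e_n&=pe_n-\alpha\|\zeta_n-kz_n\|^2-h_n+o(d_n^2),\label{e1}\\
e_n&=P+\tfrac12\|\zeta_n-kz_n\|^2+o(d_n^2).\label{e2}
\end{align}

\textbf{Step 1. A Lyapunov function.} Let $\Lambda=2$ if $k\le1$, and $\Lambda=2-k$ if $k>1$. In both cases $\gamma>\Lambda$, because $\alpha>5$. Fix a small $\eta>0$. We claim that, if $\delta$ is small, there are vectors $V_n$ with
\begin{equation}\label{V}
\begin{gathered}
\|V_n\|\le n^{-2\delta},\qquad \|\Delta V_n\|\le(\Lambda+\eta)\|\Delta z_n\|+n^{-1-2\delta},\\
pP+\<V_n-kz_n,\n P\>\le3\eta d_n^2 .
\end{gathered}
\end{equation}
We have $t\partial_tP=pP-k\<z,\n P\>$. Also, \eqref{e2} and $e_n\ge0$ give $(-P-n^{2\delta})_+\le(1+o(1))d_n^2$. For $k\le1$ the claim is thus Lemma \ref{mult}, since $\|\n P(z,t)\|\le Ct^2\|z\|$.

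For $k>1$, let $g_3$ be the cubic Taylor term of $g$ at $0$, and put $g^\flat=g_3\circ\Pi$. From $\|y_n^\perp\|\le C(\|G_n\|+\|y_n\|^2)$ we obtain
\[
g(y_n)-g^\flat(y_n)=O(\|G_n\|^2+\|y_n\|^4),\qquad \Pi G_n-\n g^\flat(y_n)=O(\|y_n\|\|G_n\|+\|y_n\|^3).
\]
So Lemma \ref{mult} applies, with $\Lambda=2-k$, to
\[
P^\flat=t^pg^\flat(t^{-k}z)=t^{2-k}g^\flat(z).
\]
We may replace the resulting $V_n$ by $\Pi V_n$, and then $(V_n-kz_n)^\perp=-kn^ky_n^\perp$. By the estimates above, replacing $P^\flat$ by $P$ changes both the value at $(z_n,n)$ and the last expression in \eqref{V} by
\[
O\big(n^p\|G_n\|^2+n^{p-4k+o(1)}\big)=O\big(h_n/n+n^{2-2k+o(1)}\big).
\]
This is $o(d_n^2)$ if $\delta<k-1$, and the claim follows.

Define
\[
\cL_n=e_n+\<kz_n-V_n,\zeta_n\>-\tfrac12k(\alpha-1)\|z_n\|^2+\delta^{-1}n^{-\delta}.
\]
By \eqref{e2},
\begin{equation}\label{LP}
\cL_n=\Phi(z_n,n)+O(d_n^2).
\end{equation}
Compute $n\Delta\cL_n$ from \eqref{ode}--\eqref{e2}. The coefficient of $\|z_n\|^2$ is $k^2(p/2-\alpha)+k\kappa=0$. The coefficient of $\<z_n,\zeta_n\>$ is $2\kappa-k\gamma-k(\alpha-1)=0$. What remains is
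\[
n\Delta\cL_n=pP+\<V_n-kz_n,\n P\>-\gamma\|\zeta_n\|^2-\<n\Delta V_n,\zeta_{n+1}\>-h_n-n^{-\delta}+o(d_n^2).
\]
Since $\gamma>\Lambda$, we conclude from \eqref{V} that, for small $\eta$,
\begin{equation}\label{dec}
n\Delta\cL_n\le-cd_n^2 .
\end{equation}

\textbf{Step 2. Averages over blocks.} Let $T$ run over the large powers of $2$, and put
\[
D=D_T=(\cL_T-\cL_{2T})^{1/2}>0,\qquad Z=Z_T=\|z_T\| .
\]
By \eqref{dec} and \eqref{ode},
\begin{equation}\label{block}
\sum_{T\le n<2T}\frac{d_n^2}n\le CD^2,\qquad \sum_{T\le n<2T}\|\Delta z_n\|\le C\sum_{T\le n<2T}\frac{d_n}n\le CD .
\end{equation}
Choose weights $\chi_n\ge0$ supported in $[T,2T-2]$, with $|\Delta\chi_n|\le C/T$ and $\sum\chi_n/n=1$. Write $[a_n]=\sum\chi_na_n/n$. Summation by parts gives, for every constant $a$,
\[
\big|[n\Delta a_n]\big|\le C\sum_{T\le n<2T}\frac{|a_n-a|}n .
\]
On the block $T\le n<2T$ we have
\begin{equation}\label{eblock}
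e_n=\cL_T+\tfrac12k(\alpha-1)Z^2+O\big((Z+D+d_n)(D+d_n)\big).
\end{equation}
Average \eqref{e1} and use $\frac12pk(\alpha-1)-\alpha k^2=\kappa$. This yields
\begin{equation}\label{vir}
p\cL_T+\kappa Z^2=O(ZD+D^2).
\end{equation}
Next, for any vectors $W_n$, the second relation in \eqref{ode} gives
\[
\<W_n,\n\Phi\>=-n\Delta\<W_n,\zeta_n\>+\<n\Delta W_n,\zeta_{n+1}\>+O(\|W_n\|d_n).
\]
Hence
\begin{equation}\label{test}
\big[\<W_n,\n\Phi\>\big]\le CD\max_{T\le n<2T}\|W_n\|+C\big[n\|\Delta W_n\|d_n\big].
\end{equation}

\textbf{Step 3. The norm $\|z_n\|$ has a positive limit.} Let $K$ be given by Lemma \ref{KL} for the function $t^\ell g(z/t)$ and $R=1$. Fix a small $\omega\le1/K$; the constants in Step 2 do not depend on it.

Let $\mathcal C_\omega$ be the set of pairs $(r,v)$ of positive numbers with the following property. On some set of at most $2^m$ points of $r\B$ there is no $\omega^{-1}$-Lipschitz map $W$ satisfying
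\begin{equation}\label{C}
\|W\|\le\omega r,\qquad \<W,\n g\>\ge v/2-\omega^{-1}\dist(g,[v,64v]).
\end{equation}
These sets form a globally subanalytic family. Lemma \ref{KL}, used at $t=T=1/r$, shows that
\begin{equation}\label{gap}
(r,\rho r^\ell)\notin\mathcal C_\omega\qquad\text{if }r^{1/K}\le\rho\le\omega^K .
\end{equation}

Call a block \emph{quiet} if $D\le\omega^2Z$. For a quiet block put
\[
r=2ZT^{-k},\qquad v=\frac\kappa\ell Z^2(2T)^{-p}.
\]
We claim that $(r,v)\in\mathcal C_\omega$. If not, Lemma \ref{FS} gives a $\Gamma/\omega$-Lipschitz map $W$ on $r\B$ satisfying \eqref{C}. By \eqref{block}, the points $y_n$ of the block lie in $r\B$. The vectors $W_n=n^kW(y_n)$ satisfy
\[
\|W_n\|\le C\omega Z,\qquad n\|\Delta W_n\|\le C(Z+d_n)/\omega .
\]
So the right side of \eqref{test} is at most $C\omega Z^2$. On the other hand, \eqref{LP} and \eqref{vir} give
\[
P=\tfrac\kappa\ell Z^2+O(\omega^2Z^2+d_n^2).
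\]
Moreover $\frac\kappa\ell Z^2n^{-p}\in[v,64v]$, because $p\le6$. By \eqref{C}, the left side of \eqref{test} is therefore at least $(c-C\omega)Z^2$. For small $\omega$ this is a contradiction, and the claim is proved.

The ratio $v/r^\ell$ is a fixed positive multiple of $Z^{2-\ell}$. Since $Z\le T^{o(1)}$, this ratio exceeds $r^{1/K}$ for large $T$. By \eqref{gap} it must exceed $\omega^K$. Thus $Z$ is bounded on the quiet blocks. By \eqref{vir}, $\cL_T$ is negative and bounded on them.

There are infinitely many quiet blocks. Otherwise $Z<D/\omega^2$ eventually, and \eqref{vir} gives
\[
|\cL_T|\le C'(\cL_T-\cL_{2T}).
\]
If some such $\cL_T$ is negative, then $-\cL_T$ grows at least like a positive power of $T$. This is impossible. Indeed, by \eqref{E3} each block contains an index with $\|\zeta_n\|\le T^{o(1)}$, and so $\cL_T\ge\cL_n\ge-T^{o(1)}$. If all these $\cL_T$ are nonnegative, then $\cL_T$, $D^2$ and $Z^2$ are $O(T^{-\epsilon})$ for some $\epsilon>0$. By \eqref{eblock}, so is $[e_n]$. Since $E_n$ decreases, $E_n=O(n^{-p-\epsilon})$, which contradicts the definition of $p$.

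Consequently $\cL_n$ decreases to a finite limit $\cL_*<0$, and $D_T\to0$. By \eqref{vir} and \eqref{block},
\begin{equation}\label{normlim}
\kappa\|z_n\|^2\to-p\cL_*>0 .
\end{equation}

This also restricts $k$. For the radii $r\to0$ attached to the quiet blocks, the fibre $\{v:(r,v)\in\mathcal C_\omega\}$ contains a point comparable to $r^\ell$, and it does not contain $\omega^Kr^\ell$. So it has a boundary point comparable to $r^\ell$. The boundary points of the fibres are given by finitely many globally subanalytic functions of $(\omega,r)$. By (O), $\ell$ belongs to a finite set of rational numbers independent of $\omega$, and hence so does $k=2/(\ell-2)$. The normalization \eqref{norm} only multiplies $r$ and $v$ by constants, so this finite set depends only on $g$ and $\ol x$.

\textbf{Step 4. The sequence $(z_n)$ has finite length.} Now let $K$ be given by Lemma \ref{KL} for $\Phi-\cL_*$ and a ball containing $(z_n)$. Put $\rho=\rho_T=\cL_T-\cL_*>0$. If $\rho<T^{-1/K}$, then $D\le T^{-1/(2K)}$.

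Otherwise, take $\omega=\rho^{1/K}$ and $W_n=W(z_n,n)$. Then $n\|\Delta W_n\|\le C(d_n+\rho)/\omega$. By \eqref{LP}, $\Phi-\cL_*=\rho+O(D^2+d_n^2)$ on the block. So \eqref{test} gives
\[
\rho\le C\Big(\omega D+\frac{D^2+\rho D}\omega\Big).
\]
Since $K\ge3$, this implies $D\ge c\rho^{1-1/K}$. By concavity,
\[
\rho_T^{1/K}-\rho_{2T}^{1/K}\ge K^{-1}\rho^{1/K-1}D^2\ge cD .
\]
Combining the two possibilities, we get $\sum_TD_T<\infty$.

By \eqref{block}, both $\sum\|\Delta z_n\|$ and $\sum d_n/n$ are finite. So $z_n\to w$, and $w\ne0$ by \eqref{normlim}. The sequence $n^kx_n=z_n-(\zeta_n-kz_n)/n$ also tends to $w$, and it has finite length by \eqref{ode}. Since $\sum d_n^2/n<\infty$, we have $h_n/n\to0$. Hence $n^{k+1}G_n\to0$, and $Aw=\lim n^kG_n=0$.

It remains to prove \eqref{val}. Since $h_n/n\to0$, formula \eqref{E2} shows that the error in \eqref{e2} is $o(1+\|\zeta_n\|)$. Also $g(x_{n+1})=g(y_n)+O(\|G_n\|^2)$. Using \eqref{normlim}, we obtain
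\[
n^pg(x_{n+1})=\frac\kappa\ell\|w\|^2-\tfrac12\|\zeta_n\|^2+o(1+\|\zeta_n\|).
\]
By Kronecker's lemma the Ces\`aro means of $\|\zeta_n\|^2$ tend to $0$, so $\zeta_n\to0$ along a set of density one. As $\kappa/\ell=k^2(\alpha-1-k)/(2k+2)$, this proves (ii).

\medskip\noindent\textbf{Case II: $p>6$.} Put $r_n=\sup_{j\ge n}\|x_j\|$ and $r_n^\perp=\sup_{j\ge n}\|x_j^\perp\|$. By \eqref{tail}, $r_n=O(n^{-q})$ for some $q>2$. We have
\[
x_{n+1}^\perp=(I-A)(2x_n^\perp-x_{n-1}^\perp)+O\big(r_{n-1}^\perp/n+r_{n-1}^2\big).
\]
For an eigenvalue $\lambda$ of $A$, the characteristic polynomial is $X^2-(1-\lambda)(2X-1)$. It has a root of modulus one only if $\lambda=0$ or $\lambda=4/3$. So the linear part of this recurrence is hyperbolic. Solve forwards on its stable space and, since the solution is bounded, backwards on its unstable space. We find a fixed integer $j_0$ with
\begin{equation}\label{hyp}
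r^\perp_{n+j_0}\le\tfrac12r_n^\perp+Cr_n^2 .
\end{equation}
In particular, $r_n=O(n^{-q})$ implies $r_n^\perp=O(n^{-2q})$.

For the component in $\ker A$, put
\[
\pi_n=\prod_{j=1}^n\frac j{j+\alpha}=cn^{-\alpha}\big(1+c'/n+O(n^{-2})\big),\qquad a_n=\frac{\Pi\Delta x_n}{\pi_n}.
\]
Then
\begin{equation}\label{ker}
a_n-a_{n-1}=-\Pi G_n/\pi_n=O(n^\alpha r_{n-1}^2),\qquad \Pi x_n=-\sum_{j\ge n}\pi_ja_j .
\end{equation}
Thus $r_n=O(n^{-q})$ implies $r_n=O(n^{1-\alpha}+n^{2-2q}\log n)$. Since $2q-2>q$ for $q>2$, finitely many repetitions give $r_n=O(n^{1-\alpha})$. By \eqref{ker}, $a_n=a+O(n^{3-\alpha})$ for some $a\in\ker A$.

Suppose $a\ne0$. From $\sum_{j\ge n}\pi_j=(n+\alpha)\pi_n/(\alpha-1)$ and $\alpha>5$ we get
\[
n^{\alpha-1}x_n=w+w'/n+O(n^{-2}),
\]
where $w$ is a nonzero multiple of $a$. Moreover,
\[
g(x_n)=O(\|x_n^\perp\|^2+\|x_n\|^3)=o(n^{-2\alpha}).
\]
This is (ii) with $k=\alpha-1$.

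Suppose $a=0$. Then $\|a_n\|\le C\sum_{j>n}j^\alpha r_{j-1}^2$, so the improvement from $q$ to $2q-2$ can be repeated indefinitely. Hence $r_n$ decays faster than every power. It follows that $\|a_n\|\le Cr_n$, and so $\|\Pi x_n\|\le Cn^{1-\alpha}r_n$. Therefore $r_n\le2r_n^\perp$ eventually, and \eqref{hyp} gives $r^\perp_{n+j_0}\le\frac34r_n^\perp$. This is (i).

Finally, the assertion on secants holds because $x\mapsto x/\|x\|$ is Lipschitz near $w$.
\end{proof}

At a strict local minimizer the theorem can be compared directly with \eqref{old}.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, suppose that $\ol x$ is a strict local minimizer at which $g$ has {\L}ojasiewicz exponent $\theta\in(\frac12,1)$. Then
\[
g(x_n)-g(\ol x)=O\big(n^{-\frac2{2\theta-1}}\big),\qquad \|x_n-\ol x\|=O\big(n^{-\frac{2(1-\theta)}{2\theta-1}}\big).
\]
\end{corollary}

\begin{proof}
Only case (ii) needs proof. By the {\L}ojasiewicz inequality, the gradient flow from a point $x$ near $\ol x$ has length at most $C(g(x)-g(\ol x))^{1-\theta}$ and ends at $\ol x$. So
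\[
g(x)-g(\ol x)\ge c\|x-\ol x\|^{1/(1-\theta)} .
\]
With \eqref{val} this gives $2k+2\le k/(1-\theta)$, that is, $k\ge2(1-\theta)/(2\theta-1)$. Consequently $2k+2\ge2/(2\theta-1)$.
\end{proof}

\begin{remark}[The theorem fails for $\alpha=5$]
Take $\alpha=5$ and $s=1$. Consider first a function $\phi$ of one variable with $\phi'(x)=x^2+x^3\psi(x)$, where $\psi$ is a polynomial with $|\psi|\le1$ on $[-1,1]$. Put $z_n=n^2y_n$ and $\zeta_n=n^3u_n+2z_n$. As long as $|z_n|,|\zeta_n|\le10$, relation \eqref{rec} gives
\[
\Delta z_n=\frac{\zeta_n}n+O(n^{-2}),\qquad \Delta\zeta_n=\frac{4z_n-z_n^2}n+O(n^{-2}),
\]
uniformly in $\psi$. This is a perturbed Euler scheme, with steps $1/n$, for the Hamiltonian
\[
\mathcal H=\tfrac12\zeta^2+\tfrac13z^3-2z^2,
\]
and $\mathcal H$ changes by $O(n^{-2})$ at step $n$. The point $(4,0)$ is a strict local minimizer of $\mathcal H$. The orbit through $(5,0)$ is periodic, and its least value of $z$ lies in $(2,3)$.

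Fix a large $N$. If $(z_N,\zeta_N)=(4,0)$, then $|z_n-4|<0.1$ for all $n\ge N$. If $(z_N,\zeta_N)=(5,0)$, the sequence stays close to the periodic orbit. It goes around infinitely often, because $\sum1/n=\infty$. So each of $z_n>4.9$ and $z_n<3.1$ occurs infinitely often.

Both states can be reached from a starting point $x_0=y_0$. Indeed, the state prescribes $x_{N-1}$ and $x_N$. Put $x_j=\Theta^{N-1-j}$ for $j\le N-2$. For large $\Theta$, the points $y_0,\dots,y_{N-1}$ are distinct and lie outside $[-1,1]$. By Weierstrass approximation followed by a Lagrange correction, $\psi$ can be chosen so that $\phi'(y_j)=y_j-x_{j+1}$ for all $j<N$.

Let $\phi_1,\phi_2$ be the polynomials obtained for the two states, and let $g(\xi_1,\xi_2)=\phi_1(\xi_1)+\phi_2(\xi_2)$. Then $\n^2g(0)=0$ and $\|x_n\|\asymp n^{-2}$, so (A) holds. But the ratio of the two coordinates of $x_n$ has no limit, and the secants do not converge.
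\end{remark}

\begin{remark}[The theorem fails at $4/3$]
Take $g(x)=x^2/2$ on $\R$, with $s=4/3$ and $x_0=1$. Then $\xi_n=(-1)^nx_n$ satisfies $\xi_1=1/3$ and
\[
\xi_{n+1}=\tfrac13\Big(1+\frac n{n+\alpha}\Big)\xi_n+\frac n{3(n+\alpha)}\xi_{n-1}.
\]
The coefficients are positive, and their sum is $1-\frac{2\alpha}{3(n+\alpha)}$. So $\xi_n$ lies between two negative powers of $n$. Thus $x_n\to0$ sublinearly, with alternating signs.
\end{remark}

\section{Conclusions}

For Nesterov's method on smooth subanalytic functions we have determined the leading term of the error whenever the convergence is not linear. No convexity, nondegeneracy or restart is needed, and neither of the thresholds $\alpha>5$ and $s\|\n^2g(\ol x)\|<4/3$ can be relaxed.

Several questions remain open. We do not classify the behaviour for $\alpha\le5$. For step sizes that are not small, convergence of the iterates is an assumption. The convergence in \eqref{val} is proved only along a set of density one. Finally, we do not know whether the numbers $\ell=2+2/k$ arising in Case I are always characteristic exponents in the sense of \cite{KMP}. A positive answer would be a natural route to extending Corollary \ref{cor} to arbitrary critical points.

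\end{document}
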